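# A short proof of the ergodic convergence of Heavy ball and Nesterov methods with the NGD stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chung, Hoai and Chung combined the adaptive NGD stepsize with Heavy ball and Nesterov momentum and obtained an ergodic rate $O(1/K)$ for smooth convex objectives. We give one short, self-contained proof for both methods. It bounds the objective at a single auxiliary point, from below by a tangent plane and from above by convexity and the descent lemma. The resulting inequality telescopes, and the constant is no larger than the original ones. The original statements contain two slips, one in the averaging weights and one in an index. We correct both as the original proofs require.

**Key words.** Heavy ball, Nesterov's acceleration, adaptive stepsize, ergodic convergence.

**AMS subject classifications.** 90C25, 65K05.

## 1 Introduction

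We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex and $\nabla f$ is Lipschitz continuous with constant $L$. Two classical ways of adding momentum to gradient descent are those of Polyak [1],

$$x_{k+1}=x_k-\lambda_k\nabla f(x_k)+\gamma(x_k-x_{k-1}),\tag{Heavy ball}$$

and Nesterov [2],

$$y_{k+1}=x_k-\lambda_k\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\gamma(y_{k+1}-y_k).\tag{Nesterov}$$

For fixed $\gamma\in[0,1)$ and a suitable constant stepsize, Ghadimi, Feyzmahdavian and Johansson [3, Theorems 1 and 3] proved that the averaged iterates of each method converge at the rate $O(1/K)$. Yang, Lin and Li [4] wrote the two methods as one scheme and obtained the rate $O(1/\sqrt K)$ for stochastic subgradients.

The NGD stepsize of Hoai, Vinh and Chung [5] is computed from successive gradients, without knowledge of $L$. Chung, Hoai and Chung [6] inserted it into the two momentum methods and called the results **NGDh** and **NGDn**. Their main result [6, Theorems 3.1 and 3.2] is the ergodic rate $O(1/K)$ for both.

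The argument in [6] first proves that the stepsizes converge, and deduces by contradiction that they are eventually monotone. It then adapts the two separate computations of [3], which are the simplest earlier proofs known to us. Both computations rest on the inequality

$$f(x)-f(y)+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x),x-y\rangle.\tag{2}$$

**Contributions:** We reprove the main result of [6] with the following simplifications.

(i) A single two-sided estimate, inequality (9) below, replaces both computations. It does not use (2). It produces no cross term $\langle\nabla f(x_{k-1}),\nabla f(x_k)\rangle$ and leaves no gradient terms whose signs must be checked. Nesterov's method therefore needs no argument of its own.

(ii) The stepsize analysis reduces to counting how often the stepsize is decreased. Convergence of $\{\lambda_k\}$ is not needed.

Several ingredients are borrowed. The auxiliary sequence $w_k$ is, up to scaling, that of [3], and the parameter $s$ that unifies the methods is from [4]. Comparing lower and upper bounds for $f$ at a common point is the device behind the textbook proof of (2); see [2, Theorem 2.1.5]. Comparison with a convex combination of an iterate and a minimizer is standard for accelerated methods [7, Chapter 10]. The counting argument is familiar from backtracking [8]. What we add is the choice of the point (8), which makes these ingredients fit together with no remainder.

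Section 2 gives the one smoothness estimate we need. Section 3 contains the algorithms, the proof, and the two corrections to the statements in [6]. The stochastic results in [6, Section 4] concern different algorithms and are not treated here.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

**Definition 2.1.** For $L>0$, a differentiable function $f:\mathbb R^n\to\mathbb R$ is *$L$-smooth* when $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

We use the classical descent lemma in the following form.

**Lemma 2.1.** *Let $f$ be $L$-smooth and $0\le t\le 1/L$. Then*

$$f\big(x-t\nabla f(x)+tv\big)\le f(x)+\frac t2\|v\|^2\qquad\text{for all }x,v\in\mathbb R^n.$$

*Proof.* Put $g=\nabla f(x)$ and $d=t(v-g)$. Then

$$f(x+d)-f(x)=\int_0^1\langle\nabla f(x+\theta d),d\rangle\,\mathrm d\theta\le\langle g,d\rangle+\frac L2\|d\|^2.$$

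Since $Lt\le1$, the right side is at most $t\langle g,v-g\rangle+\frac t2\|v-g\|^2=\frac t2\|v\|^2-\frac t2\|g\|^2$. □

Our hypotheses on $f$ are those of [6].

**Assumption 2.1.** *The function $f$ is convex and $L$-smooth, and it attains its minimum $f_*$ at a point $x^*$.*

## 3 The accelerated gradient descent algorithms

Write $g_k=\nabla f(x_k)$. The two methods can be stated together.

---

**Algorithm 1** NGDh ($s=0$) and NGDn ($s=1$)

**Initialization.** Fix $x_0\in\mathbb R^n$, $\lambda_0>0$, $0<\eta_1<\eta_0$, $\gamma\in[0,1)$ and a summable positive sequence $\{\varepsilon_k\}_{k\ge0}$. Set $x_1=x_0-\lambda_0g_0$ and $u_1=x_0-s\lambda_0g_0$.

**For** $k=1,2,\dots$ set

$$\lambda_k=\begin{cases}\eta_1\dfrac{\|x_k-x_{k-1}\|}{\|g_k-g_{k-1}\|}&\text{if }\lambda_{k-1}\|g_k-g_{k-1}\|>\eta_0\|x_k-x_{k-1}\|,\\[2mm](1+\varepsilon_{k-1})\lambda_{k-1}&\text{otherwise,}\end{cases}\tag{3}$$

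$$u_{k+1}=x_k-s\lambda_kg_k,\qquad x_{k+1}=x_k-\lambda_kg_k+\gamma(u_{k+1}-u_k).\tag{4}$$

---

**Remark 3.1.** For $s=0$ we have $u_k=x_{k-1}$, which gives Algorithm 1 of [6]. For $s=1$ we have $u_k=y_k$, which gives Algorithm 2 of [6], with $y_1=x_1$ as in [6, (20)].

We call $k$ a *reset* if the first case of (3) applies.

**Lemma 3.1.** *If $f$ is $L$-smooth, there are only finitely many resets. Let $\bar k\ge1$ be the least integer such that no $k\ge\bar k$ is a reset. Then, for all $k\ge\bar k$,*

$$\lambda_{\min}:=\min\Big\{\lambda_0,\frac{\eta_1}L\Big\}\le\lambda_{k-1}\le\lambda_k\le\Lambda:=\lambda_{\bar k-1}\,e^{\sum_{j\ge\bar k}\varepsilon_{j-1}}.\tag{5}$$

*Proof.* At a reset, $\eta_1/L\le\lambda_k<(\eta_1/\eta_0)\lambda_{k-1}$. At every other index, $\lambda_{k-1}\le\lambda_k\le e^{\varepsilon_{k-1}}\lambda_{k-1}$. So if $k$ is the $r$-th reset, then

$$\eta_1/L\le\lambda_k\le\lambda_0\,e^{\sum_{j\ge0}\varepsilon_j}(\eta_1/\eta_0)^r,$$

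which bounds $r$. The same one-step bounds give (5). □

### 3.1 The convergence of Algorithm 1 (NGDh and NGDn)

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that*

$$\lambda_k\le\frac{1-\gamma}L+s\gamma\lambda_{k-1}\qquad\text{for all }k\ge\bar k.\tag{6}$$

*By (5), this holds in particular under the conditions used in [6]:*

$$\Lambda\le\frac{1-\gamma}L\quad\text{for NGDh},\qquad\Lambda\le\min\Big\{\frac{1-\gamma}L+\gamma\lambda_{\min},\frac1L\Big\}\quad\text{for NGDn}.\tag{7}$$

*Then, for every $K\ge\bar k$,*

$$f(\bar x_K)-f_*\le\frac{C}{\gamma+(1-\gamma)K},\qquad\text{where}\quad\bar x_K=\frac{\gamma x_K+(1-\gamma)\sum_{k=1}^Kx_k}{\gamma+(1-\gamma)K}$$

*and*

$$C=\gamma\big(f(x_{\bar k-1})-f_*\big)+(1-\gamma)\sum_{k=1}^{\bar k-1}\big(f(x_k)-f_*\big)+\frac{\|x_{\bar k}-\gamma u_{\bar k}-(1-\gamma)x^*\|^2}{2\lambda_{\bar k}}.$$

*Proof.* Translate so that $x^*=0$ and $f_*=0$. With $w_k=x_k-\gamma u_k$, the update (4) reads $w_{k+1}=w_k-\lambda_kg_k$.

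Fix $k\ge\bar k$. Put $t=s\lambda_{k-1}$ and define $\tau$ by $\lambda_k=\gamma t+(1-\gamma)\tau$. Then $t\le\tau$ because $t\le\lambda_k$, and (6) says that $\tau\le1/L$. Consider the point

$$x_k-w_{k+1}=\gamma u_k+\lambda_kg_k=\gamma\,(x_{k-1}-tg_{k-1}+tg_k)+(1-\gamma)\,\tau g_k.\tag{8}$$

Bound $f$ at this point from below by its tangent plane at $x_k$. Bound it from above by convexity and Lemma 2.1 with $v=g_k$, applied at $x_{k-1}$ with step $t$ and at the minimizer $0$ with step $\tau$. This gives

$$f(x_k)-\langle g_k,w_{k+1}\rangle\ \le\ f(x_k-w_{k+1})\ \le\ \gamma f(x_{k-1})+\frac{\lambda_k}2\|g_k\|^2.\tag{9}$$

Since $w_k=w_{k+1}+\lambda_kg_k$ and $\lambda_k\le\lambda_{k+1}$, it follows that

$$f(x_k)-\gamma f(x_{k-1})\le\frac{\|w_k\|^2-\|w_{k+1}\|^2}{2\lambda_k}\le\frac{\|w_k\|^2}{2\lambda_k}-\frac{\|w_{k+1}\|^2}{2\lambda_{k+1}}.$$

Summing over $k=\bar k,\dots,K$ and using the definition of $C$, we obtain

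$$\gamma f(x_K)+(1-\gamma)\sum_{k=1}^Kf(x_k)\le C.$$

By Jensen's inequality, the left side is at least $(\gamma+(1-\gamma)K)f(\bar x_K)$. □

**Remark 3.2.** Nothing is lost in the constant. Summing inequality (11) of [6] over $1\le k<\bar k$ shows that, for NGDh, our $C$ is at most the constant $C$ defined there. Summing inequality (24) of [6] shows likewise that, for NGDn, it is at most their $D$.

**Remark 3.3.** The proof works unchanged with any $m\ge\bar k$ in place of $\bar k$. Hence NGDn has the rate $O(1/K)$ as soon as $\Lambda\le1/L$, without the first entry of the minimum in (7). Indeed, since $1+\varepsilon_j<e^{\varepsilon_j}$, the stepsizes eventually increase to a limit $\bar\lambda<\Lambda$. Thus $\lambda_k-\gamma\lambda_{k-1}\to(1-\gamma)\bar\lambda<(1-\gamma)/L$, and the inequality in (6) holds from some index $m$ on.

### 3.2 Two corrections to the statements in [6]

Theorem 3.1 contains what the proofs of [6, Theorems 3.1 and 3.2] establish. The printed statements differ from those proofs in two places, and are false if read literally. The following remarks explain this and play no part in the proof above.

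**Remark 3.4 (the weights).** The printed definition of $\bar x_K$ omits the factor $1-\gamma$ in front of the sum. Its weights then do not add up to one when $\gamma>0$: if $x_k\to x^*$, the printed average tends to $x^*/(1-\gamma)$. We use the average to which Jensen's inequality is applied on the left side of [6, (17)].

**Remark 3.5 (the index).** In place of $\Lambda$, conditions (7) and (19) of [6] display

$$\Lambda'=\eta_1\rho_{\bar k}\,e^{\sum_{j\ge\bar k}\varepsilon_{j-1}},\qquad\text{where }\rho_k=\frac{\|x_k-x_{k-1}\|}{\|g_k-g_{k-1}\|}.$$

Both proofs in [6] identify $\eta_1\rho_{\bar k}$ with $\lambda_{\bar k-1}$, that is, $\Lambda'$ with $\Lambda$. This is off by one index, since the last reset gives $\lambda_{\bar k-1}=\eta_1\rho_{\bar k-1}$. Our condition (7) is the hypothesis those proofs use.

The conditions on $\Lambda'$ do not suffice. Take $f(a,b)=\frac12(a^2+b^2/100)$, so that $L=1$, and

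$$\gamma=0,\quad x_0=(0.01,\,100),\quad\lambda_0=1000,\quad\eta_0=8,\quad\eta_1=\tfrac1{20},\quad\sum_{k\ge0}\varepsilon_k=\ln2.$$

Then $\rho_1=\sqrt{5000.5}\in(70,71)$, so $k=1$ is a reset and $3<\lambda_1<4$. Since $\rho_k\ge1$, induction gives $3<\lambda_k\le2\lambda_1<8$ for all $k\ge1$, with no further reset. Hence $\bar k=2$.

The step $x_2-x_1$ is parallel to $g_1=(-9.99,-9)$, so $\rho_2<\sqrt2$ and $\Lambda'<\sqrt2/10<1$. Both printed conditions therefore hold. However, each step multiplies the first coordinate by $1-\lambda_k<-2$. Since $x_K=K\bar x_K-(K-1)\bar x_{K-1}$ grows exponentially, $\bar x_K$ is unbounded, and so is $f(\bar x_K)$.

## 4 Conclusions

The ergodic rate $O(1/K)$ of NGDh and NGDn follows from a count of the stepsize resets and one estimate of $f$ at the point $\gamma u_k+\lambda_k\nabla f(x_k)$. The two methods differ only in how the stepsize is split as $\lambda_k=\gamma t+(1-\gamma)\tau$. The separate stepsize conditions of [6] both serve to ensure that $\tau\le1/L$.
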